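# A Short Convergence Proof for Composite Minimization in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Wan's Δ-convergence theorem for a proximal scheme in Hadamard spaces. The scheme seeks a minimizer of a proper convex sum $f+g$ that is also fixed by two Lipschitz quasi-pseudo-contractive mappings $T_1,T_2$. As in the original work, a solution must exist, $I-T_1$ and $I-T_2$ must be demiclosed at $0$, and the resolvent of $f+g$ must be everywhere defined. The last condition holds if $f+g$ is lower semicontinuous, and an example shows that it cannot be omitted. The proof consists of one descent inequality and one evaluation of the resolvent at a Δ-cluster point. It needs neither Wan's coercivity condition nor the requirement that the relaxation parameters stay away from $1$.

## Keywords

Hadamard Spaces, Composite Minimization, Quasi-Pseudo-Contractive Mappings, Resolvents, Δ-Convergence

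## 1. Introduction

Let $(X,d)$ be a geodesic metric space. For $t\in[0,1]$, write $(1-t)x\oplus ty$ for the point at distance $t\,d(x,y)$ from $x$ on a geodesic from $x$ to $y$. The space is *CAT(0)* when

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Geodesics are then unique. If $X$ is also complete, it is a *Hadamard space*. From now on $X$ is such a space and $C\subset X$ is nonempty, closed and convex.

Given convex functions $f,g:C\to(-\infty,+\infty]$ and mappings $T_1,T_2:C\to C$, we put $h=f+g$ and look for a point of

$$\Gamma=\{p\in C:\ h(p)=\min_C h,\ T_1p=T_2p=p\}.\tag{2}$$

Bačák [2] proved Δ-convergence of the proximal point algorithm in Hadamard spaces, and Cholamjiak, Abdou and Cho [3] combined that algorithm with nonexpansive mappings. Wan [1] treated the following larger class.

**Definition 1.** A mapping $T:C\to C$ with $Fix(T)\ne\varnothing$ is *quasi-pseudo-contractive* if

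$$d^2(Tx,p)\le d^2(x,p)+d^2(x,Tx)\qquad(x\in C,\ p\in Fix(T)).\tag{3}$$

Wan's scheme replaces each $T_i$ by an Ishikawa step $K_i$. The proof in [1] determines the fixed points of $K_i$ and transfers demiclosedness to $K_i$. It imports a theory of equilibrium resolvents from [4] and invokes the demiclosedness principle for nonexpansive mappings. It then shows that the residuals vanish, by two rounds of upper and lower limits followed by a separate estimate.

Abstract convergence theorems for strongly quasi-nonexpansive mappings are given by Khatibzadeh and Mohebbi [5] and, for products, by Worapitpong *et al.* [6]. To apply them here, one would first have to prove strong quasi-nonexpansiveness and demiclosedness for the mappings that make up the scheme.

Two observations remove these intermediate results.

- The estimate for $K_i$ contains a negative multiple of $d^2(x,T_ix)$, which is discarded between (9) and (10) of [1]. If it is kept, one inequality controls all the residuals, and they are residuals of the $T_i$ themselves.
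- The inequality defining the resolvent, applied at a Δ-cluster point, shows at once that this point lies in $C$ and minimizes $h$. No further property of the resolvent is needed.

Apart from (1), the only result we quote in the proof is that bounded sequences have Δ-convergent subsequences.

The ingredients have known origins. Lemma 1 is Ishikawa's computation [7]. It is used for quasi-pseudo-contractive mappings in Hilbert spaces in [8] and [9], and related CAT(0) results appear in [10], [11] and [1]. Lemma 2 is due to Jost [12] and Mayer [13]. Comparing an asymptotic center with its image is a familiar device for nonexpansive mappings [14], and the last step of our proof is Opial's argument [15], known in this setting from [16]. Our contribution is the shorter route through these ideas.

## 2. Preliminaries and Lemmas

A bounded sequence $\{z_n\}$ *Δ-converges* to $z\in X$ if $z$ is the unique asymptotic center of each subsequence $\{z_{n_j}\}$, that is,

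$$\limsup_j d(z_{n_j},z)<\limsup_j d(z_{n_j},y)\qquad(y\in X,\ y\ne z).\tag{4}$$

Clearly (4) is unaffected if $z_n$ is replaced by $z_n'$ with $d(z_n,z_n')\to0$. Every bounded sequence in a Hadamard space has a Δ-convergent subsequence [14].

For $T:C\to C$, we say that $I-T$ is *demiclosed at $0$* if $Tz=z$ whenever $\{z_n\}\subset C$ Δ-converges to $z\in C$ and $d(z_n,Tz_n)\to0$.

**Lemma 1.** *Let $T:C\to C$ be $L$-Lipschitz and quasi-pseudo-contractive, and let $0<\xi\le\eta<1/(1+\sqrt{1+L^2})$. Put*

$$Kx=(1-\xi)x\oplus\xi T((1-\eta)x\oplus\eta Tx),\qquad c=\xi\eta(1-2\eta-L^2\eta^2).$$

*Then $c>0$, and for $x\in C$ and $p\in Fix(T)$,*

$$d^2(Kx,p)\le d^2(x,p)-c\,d^2(x,Tx),\qquad d(x,Kx)\le2d(x,Tx).\tag{5}$$

**Proof.** The bound on $\eta$ gives $c>0$ and $L\eta<1$. Put $\delta=d(x,Tx)$, $v=(1-\eta)x\oplus\eta Tx$ and $w=Tv$. Then $d(Tx,w)\le L\eta\delta$, so $d(x,Kx)\le d(x,w)\le2\delta$.

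Apply (3) at $v$, then (1) to both terms, then (3) at $x$:

$$\begin{aligned}
d^2(w,p)&\le d^2(v,p)+d^2(v,w)\\
&\le(1-\eta)\big[d^2(x,p)+d^2(x,w)\big]+\eta\big[d^2(Tx,p)+d^2(Tx,w)\big]-2\eta(1-\eta)\delta^2\\
&\le d^2(x,p)+(1-\eta)d^2(x,w)-\eta(1-2\eta-L^2\eta^2)\delta^2.
\end{aligned}$$

Since $Kx=(1-\xi)x\oplus\xi w$, inequality (1) now gives

$$d^2(Kx,p)\le d^2(x,p)-\xi(\eta-\xi)d^2(x,w)-c\delta^2.\qquad\square$$

Let $h$ be proper and $r>0$. For $x\in X$, the *resolvent* $T_rx$ is a point $u\in C$ such that

$$2rh(u)+d^2(x,u)+d^2(u,y)\le2rh(y)+d^2(x,y)\qquad(y\in C).\tag{6}$$

This is the definition in [1], namely $h(y)-h(u)+\frac1r\langle\overrightarrow{yu},\overrightarrow{ux}\rangle\ge0$, written out using

$$2\langle\overrightarrow{yu},\overrightarrow{ux}\rangle=d^2(x,y)-d^2(u,y)-d^2(x,u).$$

There is at most one such point: if $u$ and $u'$ both qualify, testing each against the other and adding gives $2d^2(u,u')\le0$. The next lemma serves only to show when the resolvent exists.

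**Lemma 2.** *If $h$ is proper, convex, lower semicontinuous and bounded below, then $T_rx$ exists for every $x\in X$.*

**Proof.** Put $\Phi=2rh+d^2(x,\cdot)$ and $m=\inf_C\Phi\in\mathbb R$. For $u,y\in C$ and $0<t<1$, convexity and (1) give

$$m\le(1-t)\Phi(u)+t\Phi(y)-t(1-t)d^2(u,y).$$

With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $u\in C$ satisfies $\Phi(u)=m$ by lower semicontinuity. For this $u$ the display becomes $\Phi(u)+(1-t)d^2(u,y)\le\Phi(y)$. Letting $t\to0$ gives (6). □

## 3. Δ-Convergence Theorems

The following assumptions are in force in this section and the next.

**(H1)** $h=f+g$ is proper and convex, $r>0$, and $T_rx$ exists for every $x\in X$.

**(H2)** For $i=1,2$, the mapping $T_i:C\to C$ is $L$-Lipschitz and quasi-pseudo-contractive, and $I-T_i$ is demiclosed at $0$.

**(H3)** $0<\xi_i\le\eta_i<1/(1+\sqrt{1+L^2})$, and $K_i$, $c_i$ are the mapping and constant that Lemma 1 associates with $T_i,\xi_i,\eta_i$.

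**(H4)** $\Gamma\ne\varnothing$.

The existence of $T_r$ is also part of the setting of [1], where it is used to define the scheme. By (H4) and Lemma 2, it is automatic when $h$ is lower semicontinuous. Remark 1 below explains why we list it explicitly.

**Theorem 1.** *Assume (H1)–(H4). Let $x_0\in C$ and $0<a\le\alpha_n,\beta_n\le1$, and define*

$$\begin{cases}
u_n=T_rx_n,\\
y_n=(1-\beta_n)x_n\oplus\beta_nK_1u_n,\\
x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nK_2y_n.
\end{cases}\tag{7}$$

*Then $\{x_n\}$ Δ-converges to a point $x^*\in\Gamma$.*

**Proof. Step 1: descent.** Put $\varphi=2r(h-\min_Ch)\ge0$. Inequality (6) remains true with $\varphi$ in place of $2rh$. Set

$$A_n=\varphi(u_n)+d^2(x_n,u_n)+c_1d^2(u_n,T_1u_n),\qquad B_n=c_2d^2(y_n,T_2y_n).$$

Let $p\in\Gamma$, so that $\varphi(p)=0$. Following one iteration, we obtain in turn

$$\begin{aligned}
d^2(K_1u_n,p)&\le d^2(x_n,p)-A_n&&\text{by (5), and (6) with }x=x_n,\ y=p,\\
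d^2(y_n,p)&\le d^2(x_n,p)-aA_n&&\text{by (1)},\\
d^2(K_2y_n,p)&\le d^2(x_n,p)-aA_n-B_n&&\text{by (5)},\\
d^2(x_{n+1},p)&\le d^2(x_n,p)-a(aA_n+B_n)&&\text{by (1)}.
\end{aligned}$$

Thus $d(x_n,p)$ decreases to a limit $\ell(p)$, the sequence $\{x_n\}$ is bounded, and $A_n,B_n\to0$. By (5), also

$$d(x_n,y_n)\le d(x_n,K_1u_n)\le d(x_n,u_n)+2d(u_n,T_1u_n)\to0.$$

**Step 2: cluster points lie in $\Gamma$.** Suppose that $\{x_{n_j}\}$ Δ-converges to $z\in X$. By Step 1, so do $\{u_{n_j}\}$ and $\{y_{n_j}\}$. Put $z'=T_rz$ and apply (6) with $x=z$, $y=u_{n_j}$:

$$\varphi(z')+d^2(z,z')+d^2(z',u_{n_j})\le\varphi(u_{n_j})+d^2(z,u_{n_j}).$$

Here $\varphi(u_{n_j})\to0$, and (4) gives $\limsup_j d^2(z,u_{n_j})\le\limsup_j d^2(z',u_{n_j})<\infty$. Taking upper limits, we get

$$\varphi(z')+d^2(z,z')\le0.$$

Hence $z=z'\in C$ and $z$ minimizes $h$. Since $d(u_n,T_1u_n)\to0$ and $d(y_n,T_2y_n)\to0$, demiclosedness gives $T_1z=T_2z=z$. So $z\in\Gamma$.

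**Step 3: convergence.** By Step 2 and (4), the Δ-limit $z$ of any Δ-convergent subsequence lies in $\Gamma$ and satisfies $\ell(z)<\ell(p)$ for every other $p\in\Gamma$. All such subsequences therefore have the same limit $x^*\in\Gamma$.

Now take any subsequence $\{x_{n_j}\}$ and any $y\ne x^*$. Being bounded, it has a further subsequence that Δ-converges, necessarily to $x^*$. Applying (4) to that further subsequence gives

$$\limsup_j d(x_{n_j},y)>\ell(x^*)=\lim_j d(x_{n_j},x^*).$$

This says that $\{x_n\}$ Δ-converges to $x^*$. □

## 4. Strong Convergence Theorems

Recall that $S:C\to C$ is *demi-compact* if every bounded sequence $\{z_n\}\subset C$ with $d(z_n,Sz_n)\to0$ has a strongly convergent subsequence. The two strong convergence theorems of [1] follow directly from the proof above.

**Theorem 2.** *Under the hypotheses of Theorem 1, if one of $T_r|_C$, $T_1$, $T_2$ is demi-compact, then $x_n\to x^*$ strongly.*

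**Proof.** By Step 1, one of $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ has a strongly convergent subsequence, and their mutual distances tend to $0$. Hence $x_{n_j}\to q$ for some subsequence and some $q$. By (4), $\ell(x^*)\le\lim_j d(x_{n_j},q)=0$. □

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose that $\psi(d(x,\Gamma))\le d(x,T_rx)$ for all $x\in C$, where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. Then $x_n\to x^*$ strongly.*

**Proof.** For all $p\in\Gamma$ and all $n$ we have $\ell(x^*)\le\ell(p)\le d(x_n,p)$. Hence

$$\psi(\ell(x^*))\le\psi(d(x_n,\Gamma))\le d(x_n,u_n)\to0,$$

and so $\ell(x^*)=0$. □

## 5. Conclusion and Remarks

Theorem 1 recovers the main theorem of [1], with the resolvent well defined as it is taken to be there. It also allows $\xi_i=\eta_i$ and drops the restriction $\alpha_n,\beta_n<b<1$.

Wan asks whether the coercivity condition (A₄) of [1], which concerns points outside a compact subset of $C$, can be improved. For lower semicontinuous $f+g$, Lemma 2 and Theorem 1 show that it can be deleted from the convergence theorem. The following remarks deal with the remaining case.

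**Remark 1.** Lemma 4(a) of [1] asserts that the resolvent exists under (A₄), with no semicontinuity assumption. That assertion is false, and without existence of the resolvent the convergence theorem can fail even when every iterate is defined.

Take $X=\mathbb R^2$, $C=[0,1]^2$ and $f(s,t)=t^2$. Let $g$ equal $1$ at the origin and $0$ elsewhere. This function is convex because the origin is an extreme point of $C$. Condition (A₄) holds vacuously, since $C$ is compact. Let $T_1=T_2=I$ and $r=\alpha_n=\beta_n=1/2$.

For $0<t\le1$ we have $T_r(0,t)=(0,t/2)$: at $y=(\sigma,\tau)$, the right side of (6) exceeds the left by $(\tau-t/2)^2+g(y)\ge0$. Starting from $x_0=(0,1)$, we obtain

$$x_n=(0,(7/8)^n)\to(0,0),\qquad\text{whereas}\qquad\Gamma=(0,1]\times\{0\}.$$

The resolvent does not exist at the origin, because $h+|\cdot|^2$ does not attain its infimum on $C$.

**Remark 2.** Theorem 1 also determines what happens if the existence requirement in (H1) is weakened to the existence of the iterates (7).

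Let $\bar h$ be the lower semicontinuous hull of $h$. It is convex, because geodesics depend continuously on their endpoints, and $\min h\le\bar h\le h$. Taking lower limits in $y$ in (6) shows that each $u_n$ is also the resolvent of $\bar h$ at $x_n$. By Lemma 2 and Theorem 1, $\{x_n\}$ Δ-converges to a common fixed point $x^*$ of $T_1,T_2$ with $\bar h(x^*)=\min h$.

Consequently $x^*\in\Gamma$ if and only if $h$ is lower semicontinuous at $x^*$. The statement printed in [1] thus follows from Theorem 1 in every case in which it is true.
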